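# Making Non-IID Data Look IID: High-Order Routing for Decentralized Federated Averaging via Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated averaging via random walk (DFedRW) counters statistical heterogeneity by spreading the local updates of each round along walks on a communication graph. We ask how much of the heterogeneity can be removed by changing only the law of the routes, while every visit still takes one plain gradient step and the models are still averaged. On every non-complete graph, Metropolis–Hastings routing leaves an error of first order in the step size $\eta$. We show that on every connected graph with self-loops, and for every $r$, suitable data-independent routes reproduce training on IID data up to a weak error $\mathcal O(\eta^r)$, for smooth and possibly non-convex losses. Along these routes, the devices seen at $r$ randomly chosen steps are exactly independent and uniform. On every fixed non-complete graph, the shortest routes with this property have length $r^{2+o(1)}$. For least squares, the property is equivalent to a client drift of $\mathcal O(\eta^r)$. If no device is adjacent to all others, the smallest drift achievable by any routing is $\exp(-\eta^{-1+o(1)})$.

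## I. Introduction

### A. Motivations

Federated learning saves communication by taking several stochastic gradient descent (SGD) steps between aggregations. When all these steps use the data of one device, the model drifts toward the optimum of that device. Wang *et al.* [1] proposed DFedRW, which takes the steps along parallel Metropolis–Hastings (MH) walks, and reported large gains over decentralized federated averaging (DFedAvg) [2] on heterogeneous data.

On a complete graph, this idea removes heterogeneity outright. A walk that jumps to a uniform device at each step draws independent and identically distributed (IID) samples from the pooled data. On a sparse graph, consecutive devices must be neighbors, so the samples are dependent and some drift returns. However, the MH rule is only one way to choose routes. This leads to our question.

*On a given graph, how close to IID training can DFedRW come if only the law of its routes is changed?*

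There are two reasons to expect a pessimistic answer. First, routes on a non-complete graph form an exponentially small fraction of all device sequences, so no law on long routes is close to the IID law in total variation. Second, probabilities and averaging weights are nonnegative, whereas extrapolation cancels errors with negative weights. We show that neither fact limits the attainable order of accuracy.

### B. Our Contributions

- **Algorithmically**, we construct routing laws of every order $r$, meaning that their expected subsequence counts agree with those of IID sampling up to length $r$. Such laws reproduce IID training up to $\mathcal O(\eta^r)$. They depend on the graph but not on the losses or the step size.
- **Combinatorially**, we determine the exponent of the route length. Order $r$ is achievable at every length above $C_\delta n^{C}r^{2+\delta}$, where $n$ is the number of devices. On every non-complete graph it requires length $\Omega(r^2)$.
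- **Analytically**, we determine the limit of routing for least squares. The drift can be made smaller than $\exp(-\eta^{-1+\delta})$. Unless some device is adjacent to all others, it is never smaller than $\exp(-C\ln n/\eta)$.

Our second-order law is explicit and short. For higher orders, the exponent of $n$ is very large and we do not provide an efficient sampler.

### C. Organizations

Section II reviews earlier work and Section III sets up the problem. Section IV presents the routing laws, and Section V states the main theorems. Section VI works out an example and Section VII concludes. The appendices contain the proofs.

### D. Notation

Bold letters denote vectors and matrices, and $\|\cdot\|$ is their Euclidean or spectral norm. A word is a finite sequence of devices, and $|v|$ is its length. The symbol $C$ denotes an absolute constant and $C_\delta$ a constant depending only on $\delta\in(0,1)$. Both may change between occurrences.

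## II. Related Works

Three lines of work are relevant. Table I compares the closest guarantees.

**Table I. Asymptotic error on least squares at a constant step size.**

| Method | Error | Requirement |
|---|---|---|
| FedAvg [3], [4] | bias $\Theta(\eta)$ | none |
| Markov sampling [6] | bias $\Theta(\eta)$ | none |
| Symmetric reshuffling [8] | RMS error $\mathcal O(\eta^2)$ | unconstrained ordering |
| Reshuffling and extrapolation [9] | bias $\mathcal O(\eta^3)$ | two step sizes, signed weights |
| Extrapolation [6] | bias $\mathcal O(\eta^r)$ | $r$ step sizes, signed weights |
| This work | bias $\mathcal O(\eta^r)$, and at best $\exp(-\eta^{-1+o(1)})$ | choice of routes |

*Client drift and Markovian bias.* The bias of FedAvg is analyzed in [3], [4]. Huo *et al.* [6] show that Markovian data causes a first-order bias even in linear stochastic approximation. Established remedies change the update through control variates [5], or combine several runs by Richardson–Romberg extrapolation [4], [6], [9]. We use neither.

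*Data ordering and splitting.* Reversing every other epoch improves reshuffled SGD on quadratics [7]. Shaw and Whalley [8] explain this through splitting methods and extend it with momentum. For splittings built from exact flows, nonnegative steps and weights cannot exceed order two [10]. That barrier does not apply here, because both the routes and their IID target use gradient steps. Matching an expected signature by a positive measure is the idea behind cubature on Wiener space [11], where the paths are not confined to a graph.

*Subsequence counts.* Quasi-random words have approximately the subsequence densities of IID words [12]. We need exact equality in expectation, under adjacency constraints. The $k$-deck problem asks when these counts determine a single word [13], [14], and our lower bounds follow the polynomial method used there [13], [15]. Our construction borrows quadratically spaced interpolation nodes from Güntürk [16] and uses recursive majority, a standard amplifier of bias [17].

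To our knowledge, arbitrary-order agreement with IID sampling has not previously been obtained from routes on a graph, at any length.

## III. Problem Formulation

### A. Communication Graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected and undirected, with $n\ge2$ devices. As in [1], $\mathcal E$ is a set of ordered pairs that contains every self-loop. Let $D$ be the largest size of a neighborhood, counting the device itself.

A *route* is a word $v=v_1\cdots v_K$ with $(v_k,v_{k+1})\in\mathcal E$ for all $k<K$. We fix an arbitrary device $o$ and call a route *closed* if $v_1=v_K=o$. A *routing law* is a probability distribution on routes of one length $K\ge2$.

### B. Learning Objective and Updates

The objective is $f=\frac1n\sum_i f_i$, where $f_i(\mathbf w)=\mathbb E_{\xi\sim\mathcal D_i}F_i(\mathbf w;\xi)$. In each round, each of $M$ walks independently draws a route $v$ and performs

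$$\mathbf w\leftarrow\mathbf w-\eta\nabla F_{v_k}(\mathbf w;\xi_k),\qquad k=1,\dots,K, \tag{1}$$

with fresh samples $\xi_k\sim\mathcal D_{v_k}$ and $0<\eta\le1$. The $M$ final models are then averaged by a fixed row-stochastic matrix.

This is DFedRW with aggregation at the ends of the walks, as in the language-modelling experiment of [1], with a constant step size and no projection. As in [1], every visit performs an update, so devices cannot act as idle relays.

The *IID reference* is the same algorithm with $v$ uniform on $\mathcal V^K$. Equivalently, it is DFedAvg with the pooled data on every device.

### C. Order of a Routing Law

Let $N_u(v)$ count the occurrences of the word $u$ as a subsequence of $v$, not necessarily consecutive.

**Definition 1 (Order).** A routing law $\pi$ of length $K$ has *order $r$* if
$$\mathbb E_\pi N_u=\binom K{|u|}n^{-|u|}\qquad\text{for all words } u \text{ with } |u|\le r.$$

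For $K\ge r$, this says that the devices at $r$ distinct, uniformly chosen steps, listed in time order, are independent and uniform.

We encode the counts by the classical Magnus expansion. With noncommuting variables $x_1,\dots,x_n$, the *signature* of a word is

$$S(v)=(1+x_{v_1})\cdots(1+x_{v_K})=\sum_uN_u(v)\,x_{u_1}\cdots x_{u_{|u|}}.$$

Extend $S$ linearly to finitely supported signed measures on words. Let $I_p$ be the ideal of polynomials with no term of degree below $p$. Put $\bar x=\frac1n\sum_ix_i$ and $a=1+\bar x$. Then

$$\pi\text{ has order }r\iff S(\pi)-a^K\in I_{r+1}. \tag{2}$$

Signatures multiply under independent concatenation. Hence concatenating closed routes of order $r$ gives closed routes of order $r$.

## IV. Proposed Routing Laws

### A. Second-Order Routing

No choice of a doubly stochastic transition matrix, including the MH matrix, goes beyond first order on a non-complete graph.

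**Proposition 1.** *A Markov chain with a uniform start and a doubly stochastic transition matrix $\mathbf P$ gives a routing law of order 1. It has order 2 only if every entry of $\mathbf P$ equals $1/n$.*

Second order can be reached by giving the visit counts their IID covariance and making the route symmetric in time.

> **Algorithm 1: Second-order closed route of length $m\ge2nD$**
>
> 1. Fix a depth-first traversal of a spanning tree, from $o$ back to $o$. It visits each device at least once and at most $D$ times.
> 2. Consider two laws for the visit counts $(N_i)_{i\in\mathcal V}$, both with sum $m$. In the first, the counts differ by at most one and are randomly permuted. In the second, all counts equal $D$, except that one uniform device receives $m-nD$ more.
> 3. Draw the counts from a mixture of the two laws with $\operatorname{Var}N_i=m(n-1)/n^2$.
> 4. Add self-loops to the traversal to reach these counts, and reverse the route with probability $1/2$.

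**Lemma 1.** *Algorithm 1 is well defined and has order 2.*

### B. Higher Orders via Reweighting

For a law $\beta$ on closed routes, let $\beta^k$ be the law of the concatenation of $k$ independent draws, called *blocks*. We correct its errors by reweighting its routes, so the graph constraints hold automatically. The difficulty is to keep the weights nonnegative.

**Lemma 2 (Order amplification).** *Let $\beta$ be a law of order $\ell\ge2$ on closed routes of length $m\ge n$, and let $r\ge2$. If*
$$k\ge\left(C_\delta m^{12}r^{2+\delta}\right)^{e_\ell},\qquad e_\ell=\frac{7\ell+7}{7\ell-13},$$
*then there is a function $\psi$ with $|\psi|\le1$ such that $(1+\psi)\beta^k$ is a routing law of order $r$.*

Appendix A proves Proposition 1 and both lemmas. Since $e_\ell\to1$, we will apply Lemma 2 twice, first to reach a large constant order and then to reach order $r$.

## V. Convergence Analysis

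### A. Assumptions

We treat two classes of losses separately.

**Assumption 1 (Smooth losses).** Each $\nabla F_i(\cdot;\xi)$ is smooth. It and its derivatives of every order are bounded uniformly in $i$ and $\xi$.

**Assumption 2 (Least squares).** The stochastic gradients are unbiased, and $\nabla f_i(\mathbf w)=\mathbf H_i(\mathbf w-\mathbf w^*)+\mathbf g_i$. Here $\sum_i\mathbf g_i=0$, $\|\mathbf g_i\|\le1$ and $\mu\mathbf I\preceq\mathbf H_i\preceq\mathbf I$, for a fixed $\mu\in(0,1/2]$.

Under Assumption 2, the expected outcome of (1) under a law $\pi$ is an affine contraction of the starting model. When all walks use $\pi$, their mean models converge to its fixed point $\mathbf w_\pi$. The *drift* $\Delta(\pi,\eta)$ is the supremum of $\|\mathbf w_\pi-\mathbf w^*\|$ over all such problems in all dimensions. This error is not reduced by adding walks or rounds.

### B. Route Length and Agreement with IID Training

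**Theorem 1 (Route length).** *Let $r\ge2$ and $\delta\in(0,1)$.*

1. *For every $K\ge C_\delta n^Cr^{2+\delta}$, there is a law of order $r$ on closed routes of length $K$.*
2. *Every routing law of order $r$ has length*
$$K\ge\frac12\Big\lfloor\frac r2\Big\rfloor^2\Big(\frac{n^2}{|\mathcal E|}-1\Big).$$

*Proof.* See Appendix A. ∎

A single missing edge therefore forces length $\Omega(r^2)$, and length $r^{2+o(1)}$ suffices even on a tree. The lower bound also shows that Algorithm 1 has optimal length, up to a constant factor, on graphs of bounded degree.

**Theorem 2 (Agreement with IID training).** *Let Assumption 1 hold, and let each walk use a fixed law of order $r$ and length $K$. Let $\mathbf w^t$ and $\mathbf w^t_{\rm iid}$ collect the $M$ models of DFedRW and of the IID reference after $t$ rounds from the same start. For every $\tau>0$ and every bounded smooth $\varphi$ with bounded derivatives,*
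$$\max_{t\le\tau/(\eta K)}\left|\mathbb E\varphi(\mathbf w^t)-\mathbb E\varphi(\mathbf w^t_{\rm iid})\right|=\mathcal O(\eta^r)\qquad(\eta\to0).$$

*Proof.* See Appendix B. ∎

The reference depends only on the pooled data. Thus, to this order, the distribution of the models does not depend on how the data is divided among the devices.

### C. The Smallest Achievable Drift

**Theorem 3 (Drift).** *Under Assumption 2, the following hold.*

1. *A routing law $\pi$ has $\Delta(\pi,\eta)=\mathcal O(\eta^r)$ as $\eta\to0$ if and only if it has order $r$.*
2. *For $\delta\in(0,1)$, $\eta\le\eta_0(n,\delta)$ and every $K\ge\eta^{-2}$, some law of length $K$ has $\Delta(\pi,\eta)\le\mu^{-1}\exp(-\eta^{-1+\delta})$.*
3. *If no device is adjacent to all others, every routing law has $\Delta(\pi,\eta)\ge\exp(-C\ln n/\eta)$.*

*Proof.* See Appendix C. ∎

By the first part, Theorem 1 also gives the route length needed for drift $\mathcal O(\eta^r)$. The other two parts show that, on a fixed graph without a central device, the optimal drift is $\exp(-\eta^{-1+o(1)})$.

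## VI. A Worked Example

On the path $1-2-3$, draw the routes $123$ and $321$ with probability $1/3$ each, and $111$, $222$ and $333$ with probability $1/9$ each. Every device has expected count $1$, and every two-letter subsequence has expected count $1/3$. The law therefore has order 2.

To see the cancellation, start a least-squares round at $\mathbf w^*$. Staying on a uniform device gives mean displacement $\eta^2\sum_i\mathbf H_i\mathbf g_i+\mathcal O(\eta^3)$. Sweeping in a random direction gives $-\frac12\eta^2\sum_i\mathbf H_i\mathbf g_i+\mathcal O(\eta^3)$. Mixing the two in the ratio $1:2$ removes the leading term.

## VII. Conclusion

Routing alone can make DFedRW agree with IID training to any order on any connected graph with self-loops. On a non-complete graph, order $r$ costs $r^{2+o(1)}$ steps per round. Without a central device, the least-squares drift can be made almost exponentially small in $1/\eta$, but not zero.

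Three questions remain: 1) whether the $o(1)$ terms can be removed, 2) what the correct dependence on the graph is at high order, and 3) whether high-order routes can be sampled efficiently from local information.

## Appendix A. Proof of Theorem 1: Route Length

### A. Key Lemmas

**Lemma 3 (Length weights).** *If a signed measure $\lambda$ has $S(\lambda)\in I_p$, then $\sum_v\lambda(v)|v|^eS(v)\in I_{p-e}$ for every integer $e\ge0$.*

Fix $r\ge2$, a block law $\beta$ of length $m$, and a real number $\Lambda\ge1$. Write $B=S(\beta)$, and let $\mathcal A$ be the algebra of noncommutative polynomials modulo $I_{r+1}$.

A *block measure* is a finite sum $\nu=\sum_{h\ge0}\phi_h\beta^h$, where $\phi_h$ is a real function of $h$ blocks. Its norm is $\|\nu\|=\sum_h\max|\phi_h|$. Its *span* is the largest $h$ with $\phi_h\ne0$. Under concatenation, the norm is submultiplicative and spans add.

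The *cost* $\chi(z)$ of $z\in\mathcal A$ is the infimum of $\sum_j\|\nu_j\|$ over all representations by block measures

$$z=\sum_{j=0}^rS(\nu_j)\ \text{ in }\mathcal A,\qquad S(\nu_j)\in I_j,\qquad\operatorname{span}\nu_j\le j\Lambda. \tag{3}$$

Multiplying two representations and dropping the terms of index above $r$ gives $\chi(zz')\le\chi(z)\chi(z')$. Thus the elements of finite cost form a subalgebra $\mathcal A_0$. On it, $\chi$ is a submultiplicative seminorm with $\chi(1)\le1$.

**Lemma 4 (Cost of a delay).** *If $w\ge1$ is an integer with $wr\le\Lambda$, then $\chi(B^w-1)\le12wr/\Lambda$.*

**Lemma 5 (Cost of a reweighting).** *Let $\phi$ be a function of one block with $|\phi|\le1$ and $\mathbb E_\beta\phi=0$. Then*
$$\chi\big(S(\phi\beta)\big)\le C_\delta\left(r^{1+\delta}/\Lambda\right)^{0.35}.$$

### B. Completing the Proof of Theorem 1

*Proof of Lemma 2.* Take $\Lambda=k/r\ge r$ and work in $\mathcal A$.

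**Step 1: The variables have small cost.** Let $\phi_i=(N_i-m/n)/m$, where $N_i$ counts the visits to $i$ in a block. Since $\beta$ has order 2, the counts have the same means and covariances as under IID sampling. In particular,
$$\operatorname{Cov}(N_i,N_j)=m\left(\mathbf 1_{i=j}/n-1/n^2\right).$$
So $S(\phi_i\beta)$ has no constant term and has linear part $(x_i-\bar x)/n$. It follows that
$$G_i:=nS(\phi_i\beta)+(B-1)/m=x_i+h_i(x),\qquad h_i\in I_2.$$
The absolute values of the degree-$p$ coefficients of $h_i$ sum to at most $2nm^p/p!$. Lemmas 4 and 5 give
$$\chi(G_i)\le\gamma:=C_\delta\,n\,(r^{2+\delta}/k)^{0.35}.$$

Put $X=C'_\delta m^{12}r^{2+\delta}$, where $C'_\delta$ is the constant in Lemma 2, so that $k\ge X^{e_\ell}$. Since $n\le m$, a large enough $C'_\delta$ ensures
$$8nm^2\gamma\le(X/k)^{0.35}\le1. \tag{4}$$

Iterate $z_i\leftarrow G_i-h_i(z)$ from $z=0$. All iterates lie in $I_1$, and each step raises the lowest degree of $z-x$. Hence $z=x$ after $r$ steps. If $\chi(z_j)\le2\gamma$ for all $j$, then
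$$\chi(h_i(z))\le2n\left(e^{2m\gamma}-1-2m\gamma\right)\le8nm^2\gamma^2\le\gamma.$$
By induction, $\chi(x_i)\le2\gamma$.

**Step 2: The error of one block has small cost.** The error $E=a^m-B$ lies in $I_{\ell+1}$. The absolute values of its degree-$p$ coefficients sum to at most $2m^p/p!$. Therefore
$$\chi(E)\le2\sum_{p>\ell}\frac{(2m\gamma)^p}{p!}<(2m\gamma)^{\ell+1}\le\frac12(X/k)^{0.35(\ell+1)}\le\frac1{2k}.$$
The last inequality is equivalent to $k\ge X^{e_\ell}$. Fix a representation (3) of $E$ with $\sum_j\|\nu_j\|\le1/(2k)$, and put $\nu=\sum_j\nu_j$.

**Step 3: Inserting corrections at a fixed total length.** For integers $N\ge0$ and $p\ge1$, let $T_N(z_1,\dots,z_p)$ be the average of
$$B^{N_0}z_1B^{N_1}\cdots z_pB^{N_p}$$
over all nonnegative integers $N_0,\dots,N_p$ with sum $N$. Then
$$a^{mk}=(B+E)^k=B^k+\sum_{p=1}^k\binom kpT_{k-p}(E,\dots,E). \tag{5}$$

Expand each power of $B$ in powers of $B-1$. For $e=\sum_le_l$, the sum of $\prod_l\binom{N_l}{e_l}$ over the same tuples is $\binom{N+p}{e+p}$. This gives
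$$T_N=\sum_{e=0}^r\binom Ne\binom{e+p}{p}^{-1}\sum_{e_0+\dots+e_p=e}(B-1)^{e_0}z_1\cdots z_p(B-1)^{e_p}. \tag{6}$$
Use (6) to define $T_N$ for all real $N$. For signed measures on words, define the multilinear map
$$\Phi(\lambda_1,\dots,\lambda_p)=\sum_{v^1,\dots,v^p}\Big(\prod_l\lambda_l(v^l)\Big)\,T_{k-\sum_l|v^l|/m}\big(S(v^1),\dots,S(v^p)\big).$$

If $S(\lambda_l)\in I_{j_l}$ for all $l$, then $\Phi\in I_{j_1+\dots+j_p}$. Indeed, $\binom Ne$ is a polynomial of degree $e$ in the lengths $|v^l|$. By Lemma 3, it lowers the total degree by at most $e$, and the $e$ factors $B-1$ restore it.

Let $\kappa$ be the uniform law on $\mathcal V^m$ minus $\beta$. Then $T_{k-p}(E,\dots,E)=\Phi(\kappa,\dots,\kappa)$ and $S(\kappa-\nu)\in I_{r+1}$. The property just proved yields
$$T_{k-p}(E,\dots,E)=\Phi(\nu,\dots,\nu)=\sum_{j_1+\dots+j_p\le r}\Phi(\nu_{j_1},\dots,\nu_{j_p}).$$

In each term on the right, the spans sum to at most $r\Lambda=k$. Only nonnegative integers $N$ therefore occur. By the original definition of $T_N$, the term is the signature of a signed measure on exactly $k$ blocks. Its density with respect to $\beta^k$ is bounded by $\prod_l\|\nu_{j_l}\|$.

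Substituting into (5) gives $a^{mk}=S((1+\psi)\beta^k)$ in $\mathcal A$, where
$$|\psi|\le\sum_{p=1}^k\binom kp(2k)^{-p}\le e^{1/2}-1<1.$$
The measure $(1+\psi)\beta^k$ is nonnegative, and comparing constant terms shows that its mass is one. By (2), it has order $r$. ∎

*Proof of Theorem 1, part 1.* Suppose closed laws of order $\ell$ exist at lengths $m$ and $m+1$. Let the integer $k_0$ satisfy the condition of Lemma 2 for both. Every integer $K\ge(2m+1)k_0+m^2$ can be written as $mk+(m+1)k'$ with $k,k'\ge k_0$. Concatenation then gives the higher order at every such length.

Choose $\ell$, depending only on $\delta$, so that $e_\ell\le2$ and $(2+\delta)e_\ell\le2+2\delta$. Start from Lemma 1 with $m=2n^2$. Since $e_2=21$, the preceding argument gives order $\ell$ at all lengths from some $m_1\le C_\delta n^C$ onward. Applying it again with $m=m_1$ gives order $r$ at all lengths above $C_\delta n^Cr^{2+2\delta}$. Finally, replace $\delta$ by $\delta/2$. ∎

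*Proof of Theorem 1, part 2.* For $1\le k<K$, let $A_k=\sum_{l=1}^{K-k}\mathbb P\big((v_l,v_{l+k})\in\mathcal E\big)$. Then $A_k\ge0$ and $A_1=K-1$.

The sum $\sum_kA_k\binom{k-1}e$ is the expected number of subsequences of length $e+2$ whose first and last letters form an edge. For $e\le r-2$, it equals its IID value. Hence every polynomial $q$ of degree at most $r-2$ satisfies
$$\sum_kA_kq(k)=\frac{|\mathcal E|}{n^2}\sum_k(K-k)q(k). \tag{7}$$

Put $s=\lfloor r/2\rfloor$ and take
$$q(k)=\Big(\frac{\sin s\theta}{s\sin\theta}\Big)^4,\qquad\sin^2\theta=\frac{k-1}K.$$
This is a polynomial in $k$ of degree $2s-2$. It has $q(1)=1$, and $0\le q(k)\le\min\{1,K^2/(s^4(k-1)^2)\}$ for $2\le k<K$. Comparison with an integral gives $\sum_{k=2}^{K-1}q(k)\le2K/s^2$. So (7) implies
$$K-1\le\frac{|\mathcal E|}{n^2}(K-1)\Big(1+\frac{2K}{s^2}\Big),$$
which is the claimed bound. ∎

### C. Deferred Proofs

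*Proof of Proposition 1.* Every step is uniformly distributed, which gives order 1. Put $\mathbf Q=\mathbf P-\frac1n\mathbf 1\mathbf 1^\top$. Order 2 means that $\mathbf Qq(\mathbf Q)=0$, where $q(z)=\sum_{k=1}^{K-1}(K-k)z^{k-1}$.

Since $q(1)>0$ and $(1-z)q(z)=K-1-z-\dots-z^{K-1}$, the polynomial $q$ has no zero in the closed unit disk. That disk contains the spectrum of $\mathbf Q$. Thus $q(\mathbf Q)$ is invertible and $\mathbf Q=0$. ∎

*Proof of Lemma 1.* Both count laws are exchangeable, have mean $m/n$, and give every device at least $D$ visits. The first has variance at most $1/4$, and the second has variance $(m-nD)^2(n-1)/n^2$. For $m\ge2nD$, the target variance lies between these values, so the mixture exists.

Exchangeability and the fixed sum determine all covariances from the variance. They therefore equal the IID covariances. Reversal gives $\mathbb EN_{ij}=\frac12\mathbb E[N_iN_j]$ for $i\ne j$, and $N_{ii}=\binom{N_i}2$. The same identities hold for IID words, which proves order 2. ∎

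*Proof of Lemma 3.* Let $\partial$ be the derivation with $\partial x_i=1+x_i$. It satisfies $\partial S(v)=|v|S(v)$ and maps $I_p$ into $I_{p-1}$. Apply it $e$ times. ∎

*Proof of Lemma 4.* Put $U=B^w$ and $q=\lfloor\Lambda/(wr)\rfloor$. In $\mathcal A$, the function $t\mapsto U^t=\sum_{p\le r}\binom tp(U-1)^p$ is a polynomial of degree at most $r$. Newton interpolation at the nodes $t_h=qh^2$, evaluated at $t=1$, gives
$$U-1=\sum_{j=1}^r\ \prod_{l=0}^{j-1}(1-t_l)\ \sum_{h=0}^j\frac{U^{t_h}}{\prod_{0\le l\le j,\,l\ne h}(t_h-t_l)}.$$

The $j$-th term is the signature of a block measure of span at most $wqj^2\le j\Lambda$. It lies in $I_j$, because a $j$-th divided difference annihilates polynomials of degree below $j$.

The product $\prod_{l\ne h}|h^2-l^2|$ equals $(j!)^2$ for $h=0$, and $(j-h)!(j+h)!/2$ otherwise. The norm of the $j$-th measure is thus at most
$$q^{j-1}\big((j-1)!\big)^2\,\frac{4^j}{q^j(2j)!}=\frac{4^j}{qj^2\binom{2j}j}\le\frac2{qj^{3/2}}.$$
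Summing over $j$ gives at most $6/q\le12wr/\Lambda$. ∎

*Proof of Lemma 5.* We amplify $\phi$ by recursive majority and then invert the amplification.

**Step 1: Amplification.** The function $(y_1+y_2+y_3-y_1y_2y_3)/2$ is multilinear and equals majority on $\{-1,1\}^3$. It therefore maps $[-1,1]^3$ into $[-1,1]$. Put $\phi_0=\phi$. Define $\phi_{j+1}$ by applying this function to the values of $\phi_j$ on three consecutive groups of $3^j$ blocks. Each $\phi_j$ has mean zero and satisfies $|\phi_j|\le1$.

With $Z_j=S(\phi_j\beta^{3^j})\in I_1$ and $U_j=B^{3^j}$, we obtain
$$3Z_j=2Z_{j+1}+Z_j^3-R_j(Z_j), \tag{8}$$
where $R_j(z)=zU_j^2+U_jzU_j+U_j^2z-3z$.

Choose an integer $b\ge1$ so large that $\alpha=(3/4)^{2^b-1}$ satisfies $3^b\le\alpha^{-\delta}$. Put
$$\epsilon=\min\{\alpha/28,\,1/700\},\qquad t=\lceil\ln r/\ln(1/\alpha)\rceil.$$
Let $J$ be the largest integer with $12\cdot3^Jr/\Lambda\le\epsilon$. Since $3^{bt}\le(r/\alpha)^\delta$,
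$$3^{-(J-bt)}\le C_\delta r^{1+\delta}/\Lambda. \tag{9}$$
If $J<bt+5$, the lemma follows from (9) and $\chi(Z_0)\le1$. We may thus assume $J\ge bt+5$. For $0\le j\le J$ we have $\chi(Z_j)\le1$, and Lemma 4 gives $\chi(U_j-1)\le\epsilon$.

**Step 2: Two rules.** For $0\le j\le J$, let $\mathsf H(j,\rho,\Gamma)$ denote the statement that
$$\chi(z_0Z_jz_1\cdots Z_jz_p)\le\Gamma\rho^p\prod_{l=0}^p\chi(z_l)\qquad\text{for all }p\ge0\text{ and }z_l\in\mathcal A_0.$$
The statement $\mathsf H(j,1,1)$ always holds. Since $\min\{1,y\}\le y^\alpha$, we get the first rule:
$$\mathsf H(j,\rho,\Gamma)\ \Longrightarrow\ \mathsf H(j,\rho^\alpha,\Gamma^\alpha). \tag{10}$$
The second rule is
$$\mathsf H(j+1,\rho,\Gamma)\ \text{ and }\ 2\rho+\sigma^3+7\epsilon\sigma\le3\sigma\ \Longrightarrow\ \mathsf H(j,\sigma,\Gamma). \tag{11}$$

To prove (11), let $|z|_*$ be the infimum of $\sum\rho^p\prod_l\chi(z_l)$ over all ways to write $z\in\mathcal A_0$ as a finite sum of products $z_0Z_{j+1}z_1\cdots Z_{j+1}z_p$ with $p\ge0$. This is a submultiplicative seminorm. It satisfies $|Z_{j+1}|_*\le\rho$ and, by hypothesis,
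$$|z|_*\le\chi(z)\le\Gamma|z|_*.$$
In particular, $|R_j(z)|_*\le(6\epsilon+3\epsilon^2)|z|_*\le7\epsilon|z|_*$.

The iteration $z\leftarrow(2Z_{j+1}+z^3-R_j(z))/3$, started at zero, therefore keeps $|z|_*\le\sigma$. Its iterates lie in $I_1$. By (8), each step raises the lowest degree of $z-Z_j$, so it reaches $Z_j$ after $r$ steps. Hence $|Z_j|_*\le\sigma$. Submultiplicativity and the two-sided comparison with $\chi$ now give (11).

**Step 3: Reducing $\Gamma$.** Products with more than $r$ factors $Z_J$ vanish in $\mathcal A$. Thus $\mathsf H(J,3/4,(4/3)^r)$ holds. We claim that, for $j\ge b$,
$$\mathsf H(j,3/4,\Gamma)\ \Longrightarrow\ \mathsf H(j-b,3/4,\Gamma^\alpha). \tag{12}$$

Put $u_l=\frac13(3/4)^{2^{b-l}}$ for $0\le l\le b$. Then $u_0=\alpha/4$, $u_b=1/4$ and $3u_{l+1}^2=u_l$. Since $(3/4)^\alpha\le1-u_0$, rule (10) gives $\mathsf H(j,1-u_0,\Gamma^\alpha)$. Rule (11) applies with $\rho=1-u_l$ and $\sigma=1-u_{l+1}$, because
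$$3\sigma-\sigma^3\ge2-3u_{l+1}^2=2-u_l\ge2\rho+7\epsilon.$$
Using it $b$ times proves (12). Applying (12) $t$ times and using $r\alpha^t\le1$ gives $\mathsf H(J-bt,3/4,4/3)$.

**Step 4: Reducing $\rho$.** Rule (11) allows $\sigma=0.8\rho$ when $\rho\le3/4$, and $\sigma=0.68\rho$ when $\rho\le1/4$. Five steps of the first kind bring $\rho$ below $1/4$. Using the second kind for all remaining levels yields
$$\chi(Z_0)\le0.68^{\,J-bt-5}.$$
Since $0.68<3^{-0.35}$, the lemma follows from (9). ∎

## Appendix B. Proof of Theorem 2: Agreement with IID Training

Let $\|\varphi\|_p$ be the largest supremum norm among the derivatives of $\varphi$ of orders $0,\dots,p$. Let $1+X_{m,i}$ be the Markov operator of one update of walk $m$ on device $i$. It acts on functions of all $M$ models. Assumption 1 and the fundamental theorem of calculus give
$$\|X_{m,i}\varphi\|_p=\mathcal O(\eta)\|\varphi\|_{p+1},\qquad\|X_{m,i}\varphi\|_0\le2\|\varphi\|_0.$$

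The Markov operator of the whole walk $m$ is the signature of its law, evaluated at $x_i=X_{m,i}$. Let $Q$ and $Q_0$ be the operators of one round of DFedRW and of the reference. By (2), $Q-Q_0$ is a fixed finite combination of products of at least $r+1$ operators $X_{m,i}$, composed with the aggregation. Therefore
$$\|(Q-Q_0)\varphi\|_0=\mathcal O(\eta^{r+1})\|\varphi\|_{r+1}. \tag{13}$$

Equip the $M$ models with the norm $\max_m\|\mathbf w_m\|$. Aggregation is then linear and nonexpansive. For fixed samples, a simultaneous update of all walks has first derivative of norm at most $1+\mathcal O(\eta)$, and higher derivatives of norm $\mathcal O(\eta)$.

Consider a composition of at most $\tau/\eta$ such updates, interleaved with aggregations. Its first derivative is bounded uniformly in $\eta$. Suppose the same holds for all derivatives of order below $p$. By the chain rule, each update multiplies the bound on the $p$-th derivative by $1+\mathcal O(\eta)$ and adds $\mathcal O(\eta)$. So that derivative is uniformly bounded too.

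It follows that $\|Q_0^j\varphi\|_{r+1}=\mathcal O(1)$ for $j\le\tau/(\eta K)$. Finally,
$$Q^t-Q_0^t=\sum_{j=0}^{t-1}Q^{t-1-j}(Q-Q_0)Q_0^j.$$
The operator $Q$ does not increase the supremum norm. By (13), each of these $\mathcal O(1/\eta)$ terms contributes $\mathcal O(\eta^{r+1})$. ∎

## Appendix C. Proof of Theorem 3: Drift

Starting from $\mathbf w^*$, the mean displacement after one route is
$$\mathbf b=-\eta\,\mathbb E\sum_{k=1}^K(\mathbf I-\eta\mathbf H_{v_K})\cdots(\mathbf I-\eta\mathbf H_{v_{k+1}})\,\mathbf g_{v_k}. \tag{14}$$
The coefficient of $(-\eta)^{p+1}$ in (14) is
$$\sum_{j\in\mathcal V}\sum_{|u|=p}\mathbb E[N_{ju}]\,\mathbf H_{u_p}\cdots\mathbf H_{u_1}\mathbf g_j. \tag{15}$$
For IID words, $\mathbf b=0$, because $\sum_j\mathbf g_j=0$.

Let $\mathbf T$ be the linear part of the mean map. Then $\mathbf b=(\mathbf I-\mathbf T)(\mathbf w_\pi-\mathbf w^*)$, with $\|\mathbf T\|\le1-\eta\mu$ and $\|\mathbf I-\mathbf T\|\le\min\{2,K\eta\}$.

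*Part 1, sufficiency.* Expand (14), and group the terms of degree above $r$ by their first $r+1$ selected steps. There are $\binom K{r+1}$ groups. The remaining factors in each group are contractions, so each group has norm at most $\eta^{r+1}$.

For a law of order $r$, the terms of degree at most $r$ agree with those for IID words. Hence $\|\mathbf b\|\le2\binom K{r+1}\eta^{r+1}$. The mean map therefore preserves every ball around $\mathbf w^*$ of radius at least
$$2\binom K{r+1}\eta^r/\mu. \tag{16}$$
Its fixed point lies in each such ball, so $\Delta=\mathcal O(\eta^r)$.

*Part 1, necessity.* If $\Delta=\mathcal O(\eta^r)$, then $\mathbf b=\mathcal O(\eta^{r+1})$, so (15) vanishes for $p<r$. Being a polynomial identity, this extends to all symmetric $\mathbf H_i$.

Fix a word $u$ of length $p<r$ and devices $j\ne j'$. On an orthonormal basis $\mathbf e_0,\dots,\mathbf e_p$, take
$$\mathbf H_i=\sum_{l:\,u_l=i}\left(\mathbf e_l\mathbf e_{l-1}^\top+\mathbf e_{l-1}\mathbf e_l^\top\right),\qquad\mathbf g_j=-\mathbf g_{j'}=\mathbf e_0,$$
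with all other $\mathbf g_i$ zero. The $\mathbf e_p$ component of (15) is $\mathbb EN_{ju}-\mathbb EN_{j'u}$. Thus $\mathbb EN_{ju}$ does not depend on $j$. Consequently, every homogeneous part of $R=S(\pi)-a^K$ of degree at most $r$ has $\bar x$ as a left factor.

Suppose that the lowest nonzero homogeneous part $R_p$ has degree $p\le r$. Write $R_p=\bar x^ez$ with $e\ge1$ maximal. The derivation from the proof of Lemma 3 satisfies $\partial R=KR$. Comparing terms of degree $p-1$ gives $\partial_0R_p=0$, where $\partial_0$ is the derivation with $\partial_0x_i=1$. That is,
$$\bar x^{e-1}\left(ez+\bar x\,\partial_0z\right)=0.$$
The free algebra has no zero divisors, so $z$ has $\bar x$ as a left factor. This contradicts the choice of $e$. Therefore $R\in I_{r+1}$.

*Part 2.* Take $r=\lceil\eta^{-1+\delta}\rceil$ and $K_0=\lceil C_\delta n^Cr^{2+\delta}\rceil$. As $\eta\to0$, we have $K_0=o(\eta^{-2})$ and $K_0\eta/r=\mathcal O(\eta^{\delta^2})$.

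Split $K$ into lengths between $K_0$ and $2K_0$. Concatenate independent closed routes of order $r$ with these lengths, given by Theorem 1. By (16), the mean map of every piece preserves the ball around $\mathbf w^*$ of radius
$$\frac{4K_0}\mu\Big(\frac{2eK_0\eta}r\Big)^r.$$
So does their composition. For small $\eta$, this radius is at most $e^{-r}/\mu$, as required.

*Part 3.* Write $\Delta=\Delta(\pi,\eta)$. We may assume $\Delta\le1$. Choose a device $i$ with $\mathbb P(v_K=i)\ge1/n$, and a device $j$ not adjacent to it. In dimension two, take
$$\mathbf g_l=\Big(\mathbf 1_{l=j}-\frac1n\Big)\mathbf e_1,\qquad\mathbf H_l=\begin{pmatrix}\lambda&s\mathbf 1_{l=i}\\ s\mathbf 1_{l=i}&3/4\end{pmatrix},\qquad\frac58\le\lambda\le\frac78.$$

Let $h(s)$ be the second coordinate of (14). It is a polynomial with $h(0)=0$. For real $|s|\le1/8$, Assumption 2 holds, so $|h(s)|\le2\Delta$.

For complex $|s|\le1/2$, we have $\|\mathbf I-\eta\mathbf H_l\|\le1-\eta/8$, so $|h(s)|\le8$. Cauchy's estimates give $|h(s)-sh'(0)|\le64|s|^2$ for $|s|\le1/4$. Taking $s=\sqrt\Delta/8$, or letting $s\to0$ if $\Delta=0$, yields
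$$|h'(0)|\le24\sqrt\Delta. \tag{17}$$

On the other hand, differentiating (14) gives
$$h'(0)=\eta^2\sum_{k<k'}\mathbb E\Big[\Big(\mathbf 1_{v_k=j}-\frac1n\Big)\mathbf 1_{v_{k'}=i}\Big](1-\eta\lambda)^{k'-k-1}\Big(1-\frac{3\eta}4\Big)^{K-k'}.$$
Write this as $\eta^2W\,q(1-\eta\lambda)$, where
$$W=\sum_{k'=2}^K\mathbb P(v_{k'}=i)(1-3\eta/4)^{K-k'}\ge1/n.$$
The polynomial $q$ does not depend on $\lambda$, and its coefficients lie in $[-1,1]$. Since $j$ never immediately precedes $i$, we have $q(0)=-1/n$.

We use the following result of Borwein, Erdélyi and Kós [15, Theorem 5.1]. There are absolute constants $c_1,c_2>0$ such that every $g$ analytic on the open unit disk with $|g(z)|\le1/(1-|z|)$ satisfies
$$\sup_{1-\theta\le z<1}|g(z)|\ge|g(0)|^{c_1/\theta}e^{-c_2/\theta}\qquad(0<\theta\le1).$$

Apply it to $g(z)=q((1-5\eta/8)z)$ with $\theta=\eta/4$. The resulting arguments of $q$ lie in $[1-7\eta/8,\,1-5\eta/8]$, so each equals $1-\eta\lambda$ for an admissible $\lambda$. Together with (17), this gives
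$$24\sqrt\Delta\ge\frac{\eta^2}n\exp\Big(-\frac{4(c_1\ln n+c_2)}\eta\Big).$$
Hence $\Delta\ge\exp(-C\ln n/\eta)$. ∎
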